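# Batch size selection at a quadratic saddle with state-dependent noise is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. solved the batch-size control problem for a diffusion model of stochastic gradient descent (SGD) on quadratics with constant gradient covariance. At a saddle, their schedule has one transition, after which the batch size grows. In a finite sum of quadratics, however, the covariance is constant only if all terms share one Hessian.

We show that without this assumption the problem has no general algorithmic solution. For every range of batch sizes $m_{\min}<m_{\max}$ we construct a fixed finite sum of quadratics with one direction of negative curvature. No algorithm can decide, given an algebraic initial point, whether some deterministic schedule brings the expected loss below its value at the saddle. The number of transitions needed by schedules that alternate between $m_{\min}$ and $m_{\max}$ has no computable bound. For a second fixed sum, the sign of the optimal finite-horizon cost is NP-hard to determine. These results hold for SGD with an arbitrarily small constant step size and for its diffusion model, in a dimension bounded by a universal constant.

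## 1 Introduction

The batch size of SGD trades gradient noise against computation. Balles et al. [1] and De et al. [5] choose it one step at a time. Zhao, Lucchi, Proske, Orvieto and Kersting [15] instead optimize it over the whole run. For a quadratic loss with constant gradient covariance they solve the control problem in closed form, including at saddles, and they suggest applying it to general losses through local quadratic models. Later work treats other special cases. Perko [11] derives approximately optimal schedules in one dimension by perturbation theory, and Bordelon and Mori [4] study a convex random feature model.

A first extension of [15] would let each data point have its own quadratic model. The second moments of SGD then still obey a closed linear equation, so one might expect another formula, or at least a bound on the number of transitions. We prove that the problem becomes undecidable, even with a single negative eigenvalue. Without negative eigenvalues, its relaxation to real batch sizes is a convex program.

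Undecidability is known for products of matrices [2, 3] and of matrix exponentials [10], and controllability of bilinear systems is NP-hard [13]. Those constructions do not apply here. Hessians are symmetric, so the batch size only selects among *symmetric* operators on the second moments, and for small steps these are close to the identity. Symmetry can remove undecidability altogether: the boundedness problem of [3] then reduces to checking that each matrix has norm at most one. In addition, the loss is measured with the same matrix that drives the dynamics.

Our main step is to show that half-space reachability is undecidable for a switched linear differential equation with two symmetric modes. To our knowledge this is new as well. The source of hardness is Mihailova's subgroup [8]. Its use for NP-hardness follows Myasnikov, Nikolaev and Ushakov [9].

## 2 Discrete- and continuous-time models for SGD

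Let $f=\frac1n\sum_i f_i$ on $\mathbb R^d$, where

$$f_i(\theta)=\tfrac12\theta^TA_i\theta+b_i^T\theta,\qquad A_i=A_i^T,\qquad \textstyle\sum_i b_i=0 .$$

Then $f(\theta)=\frac12\theta^TA\theta$ with $A=\frac1n\sum_iA_i$. Let $\Sigma(\theta)$ be the covariance of $\nabla f_i(\theta)$ for uniform $i$. We consider SGD with independent sampling with replacement, and the stochastic differential equation (SDE) used in [6, 15]:

$$\theta_{t+1}=\theta_t-\frac{\eta}{m_t}\sum_{i\in\mathcal B_t}\nabla f_i(\theta_t),\qquad\qquad d\theta_t=-A\theta_t\,dt+\sqrt{\frac{\eta\Sigma(\theta_t)}{m_t}}\,dB_t .$$

A *schedule* is a deterministic function $m_t\in[m_{\min},m_{\max}]$. It is integer-valued for SGD and measurable for the SDE. We treat both models together, using the following notation.

| | $\partial g$ | $\Delta(\lambda)$ | $\eta'$ |
|---|---|---|---|
| SGD | $g(t+1)-g(t)$ | $(1-\eta\lambda)^2-1$ | $\eta^2$ |
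| SDE | $dg/dt$ | $-2\lambda$ | $\eta$ |

**Lemma 2.1** *Let $A$ be diagonal, let $C$ be symmetric with nonnegative entries, and let $\zeta$ be a positive vector. There is a finite sum with Hessian $A$ for which $g_j(t)=\mathbb E[\theta_{t,j}^2]$ satisfies*

$$\partial g=\Delta(A)g+\frac1{m_t}(Cg+\zeta). \tag{1}$$

*Proof.* Let $n=d(d+3)$, and let $E_{jl}$ have ones at $(j,l)$ and $(l,j)$ and zeros elsewhere. Take as $(A_i,b_i)$ the pairs

$$\Big(A\pm\sqrt{\tfrac{nC_{jl}}{2\eta'}}\,E_{jl},\ 0\Big)\quad(j\le l),\qquad \Big(A,\ \pm\sqrt{\tfrac{n\zeta_j}{2\eta'}}\,e_j\Big). \tag{2}$$

Then $\eta'\Sigma_{jj}(\theta)=\sum_lC_{jl}\theta_l^2+\zeta_j$. Equation (1) follows by squaring the update, or by Itô's formula. ∎

## 3 Optimal control

For a weight $\gamma\in(0,1)$ and a horizon $T$, the cost of [15] is

$$J(m)=(1-\gamma)\int_0^Tm_t\,dt+\gamma\,\mathbb E f(\theta_T),$$

with a sum in place of the integral for SGD. Let $J^*(\theta_0,T)$ be its infimum over schedules. In continuous time, the Hamilton–Jacobi–Bellman equation associated with (1) is

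$$0=\partial_t\mathcal V+\min_m\Big\{(1-\gamma)m+\nabla_g\mathcal V^T\big(\Delta(A)g+\tfrac1m(Cg+\zeta)\big)\Big\}.$$

Constant covariance corresponds to $C=0$. The solution is then affine in $g$, which gives the schedule of [15]. We study $C\neq0$.

## 4 Method

Fix one of the two models, integers $1\le m_{\min}<m_{\max}$, a rational $\eta>0$, a weight $\gamma\in(0,1)$, and any $\varepsilon>0$. Call a finite sum of quadratics an *admissible saddle* if:

- $A$ is diagonal, with one negative diagonal entry and all others positive;
- $\Sigma(0)$ is diagonal and positive definite;
- $\eta\|A_i\|\le\varepsilon$ for every $i$;
- all coefficients are real algebraic numbers.

Call $\theta_0$ *trapped* if $\mathbb Ef(\theta_t)\ge0$ for every schedule and every $t$. Call it *escaping* if $\mathbb Ef(\theta_t)\to-\infty$ exponentially fast for some schedule that takes only the values $m_{\min},m_{\max}$ and is eventually equal to $m_{\max}$. Thus $\inf_TJ^*(\theta_0,T)$ is nonnegative at a trapped point and $-\infty$ at an escaping point.

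The dimensions in the following theorems do not depend on the parameters just fixed. The proofs are in A.1–A.6.

**Theorem 4.1** *There are an admissible saddle and a computable sequence of algebraic initial points, each either trapped or escaping, such that no algorithm decides which of the two holds.*

**Theorem 4.2** *For an escaping point $\theta_0$ of this sequence, let $\nu(\theta_0)$ be the least number of transitions of a schedule with values in $\{m_{\min},m_{\max}\}$ that reaches a negative expected loss. Then $\nu$ is not bounded by any computable function of $\theta_0$.*

For SGD with $m_{\max}=m_{\min}+1$, Theorem 4.2 covers all schedules. The next result concerns a given horizon.

**Theorem 4.3** *There is an admissible saddle for which the following is NP-hard: given a rational $\theta_0$ and an integer $T$ in unary, distinguish $J^*(\theta_0,T)\le-1$ from $J^*(\theta_0,T)\ge1$.*

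In particular, unless P = NP, no polynomial-time algorithm approximates $J^*$ within any multiplicative factor.

The construction uses the pattern found in [15], a small-batch phase followed by a large-batch phase, as an instruction. When both phases have one of finitely many prescribed lengths, the pattern applies an integer matrix to a vector stored in the second moments. Switching at other times adds a positive term to the loss. The expected loss can become negative only if some product of these matrices reaches a target vector.

Both state-dependent noise and negative curvature are needed. Constant covariance is solved in [15], and for convex losses we have the following (see A.7).

**Proposition 4.4** *For SGD with $A\succeq0$, the cost extends to a convex function of the real variables $m_0,\dots,m_{T-1}$. Rounding its minimizer up gives a schedule of cost at most $(1+1/m_{\min})J^*$.*

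## 5 Discussion

The solution in [15] cannot be extended to all finite sums of quadratics by any algorithm that determines the free-horizon optimum. Its single transition cannot be replaced by a computable number of transitions either. Small steps, continuous time and a fixed dimension do not remove these obstacles.

These are worst-case statements. Our dimension is a large constant that we have not optimized. The instances are tuned to the range of batch sizes, their noise is comparable to their drift, and undecidability relies on exact algebraic identities. As in [15], we consider deterministic schedules and the expected loss. We leave open the case of low dimension, and the case of batch sizes that depend on the realized iterates.

## A Appendix

### A.1 From words to integer vectors

We use two published results.

- **(G1)** Some finitely presented group has an undecidable word problem (Novikov–Boone; see [7]).
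- **(G2)** Some finitely presented group has an NP-complete word problem and a polynomial Dehn function [12]. By van Kampen's lemma [7], every word $w$ that is trivial in this group is a product of conjugates of relators and their inverses, of total length polynomial in $|w|$.

Let $G$ be either group, and let $F$ be the free group on its generators. Following [8], let $\Gamma\subset F\times F$ be generated by the pairs $(x,x)$, for generators $x$, and $(R,1)$, for relators $R$. The two components of any element of $\Gamma$ agree in $G$, and $(yRy^{-1},1)=(y,y)(R,1)(y,y)^{-1}$. Hence $(w^{-1},1)\in\Gamma$ if and only if $w=1$ in $G$.

Realize $F$ as a Schottky subgroup of $SL_2(\mathbb Z)$, generated by high powers of hyperbolic matrices with pairwise distinct fixed points. Every nontrivial cyclically reduced word maps a closed interval of the projective line into its interior. So every nonidentity element of $F$ is hyperbolic.

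Let $(y_1,y_2)\in\Gamma$ act on triples of two symmetric $2\times2$ matrices and a scalar by

$$(Z_1,Z_2,z)\mapsto(y_1Z_1y_1^T,\ y_2Z_2y_2^T,\ z).$$

This represents $\Gamma$ by integer $7\times7$ matrices, **each diagonalizable with positive eigenvalues**. Let $M_1,\dots,M_k$ represent the generators and their inverses, and put $M_0=I$.

Define $v_w=(ww^T,I,1)$ and $v_*=(I,I,1)$ in $\mathbb Z^7$. The only orthogonal matrix in $F$ is $I$, so the only element that can send $v_w$ to $v_*$ is $(w^{-1},1)$. Let $\ell(w)$ be the least number of factors $M_j$ in a product sending $v_w$ to $v_*$. Then

$$\ell(w)<\infty\iff w=1\text{ in }G. \tag{3}$$

In case (G2), $\ell(w)$ is polynomially bounded in $|w|$ whenever it is finite.

### A.2 Two symmetric flows that apply the matrices $M_j$

**Lemma A.1** *There are a finite-dimensional Euclidean space $V$, symmetric operators $X_0,X_1$ with integer eigenvalues, orthogonal projectors $P_0,P_1$, an integer $\beta\ge2$, times $0=t_0<\dots<t_k$ in $(\ln\beta)\mathbb Z$, injective linear maps $\chi_a(t,\cdot):\mathbb R^7\to\ker P_a$, a linear map $\pi:V\to\mathbb R^7$, and $c_0>0$ such that:*

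*(a) $P_aX_a=0$, $\ \pi\chi_1(t,v)=v$, and*

$$e^{\tau X_0}\chi_0(t,v)=\chi_0(t+\tau,v),\qquad e^{\tau X_1}\chi_1(t,v)=\chi_1(t-\tau,v).$$

*(b) $\chi_0(t_j,v)=\chi_1(t_j,M_jv)$ for $0\le j\le k$.*

*(c) $\|P_{1-a}\chi_a(t,v)\|\ge c_0\min\{1,\min_j|t-t_j|\}\,\|\chi_a(t,v)\|$ for all $t\in\mathbb R$.*

*In a suitable orthonormal basis, $X_a$, $P_a$, $\pi$ and $\chi_0(0,\cdot)$ have algebraic entries.*

*Proof.* Let $\rho_j=2^j-1$. The sums $\rho_j+\rho_l$ with $0\le j\le l\le k$ are distinct. Let $\mathcal I$ be the set of these sums. It contains $0$ and has at least $k+2$ elements.

For $\sigma=\rho_j+\rho_l$, write $M_lM_j^{-1}=U^{-1}\Lambda U$, with $U$ real algebraic and $\Lambda$ positive diagonal. Using the classical factorization of such a matrix into two positive definite ones, put

$$R_{1,\sigma}=U^TU,\qquad R_{0,\sigma}=M_j^TU^T\Lambda UM_j .$$

Both are positive definite, and

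$$R_{0,\sigma}=M_j^TR_{1,\sigma}M_l=M_l^TR_{1,\sigma}M_j. \tag{4}$$

For $a=0,1$, define symmetric matrices $W_{a,\iota}$ by the linear system

$$\sum_{\iota\in\mathcal I}\beta^{-(\sigma-\iota)^2}W_{a,\iota}=R_{a,\sigma}\qquad(\sigma\in\mathcal I).$$

Its coefficient matrix tends to the identity as $\beta\to\infty$. Fix an integer $\beta$ so large that the system is invertible and every $W_{a,\iota}$ is positive definite.

Let $H_a$ be the space of functions $y:\mathcal I\to\mathbb R^7$ with inner product

$$\langle y,y'\rangle=\sum_\iota\beta^{-\iota^2}y(\iota)^TW_{a,\iota}\,y'(\iota).$$

Set $\chi_a(t,v)=(e^{t\iota}v)_{\iota\in\mathcal I}\in H_a$ and $t_j=2\rho_j\ln\beta$. For $\sigma=\rho_j+\rho_l$,

$$\langle\chi_a(t_j,v),\chi_a(t_l,v')\rangle=\sum_\iota\beta^{2\sigma\iota-\iota^2}v^TW_{a,\iota}v'=\beta^{\sigma^2}v^TR_{a,\sigma}v'.$$

By (4), the assignment $\chi_0(t_j,v)\mapsto\chi_1(t_j,M_jv)$ extends to an isometry between the subspaces spanned by these vectors. Identify the two subspaces, call the result $B$, and form the orthogonal sum

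$$V=B\oplus(H_0\ominus B)\oplus(H_1\ominus B).$$

Let $P_a$ project onto $H_a^\perp$. Let $X_a$ vanish on $H_a^\perp$ and act on $H_a$ as multiplication by $(-1)^a\iota$. Let $\pi$ be the projection onto $H_1$ followed by evaluation at $\iota=0$. This gives (a), (b) and algebraicity.

For (c), recall that a nonzero real exponential sum with $r$ terms has at most $r-1$ real zeros, counted with multiplicity. Choose $k+2$ elements of $\mathcal I$, including the smallest and the largest. Choose a nonzero sum $\varphi(t)=\sum\alpha_\iota e^{t\iota}$ over these elements that vanishes at $t_0,\dots,t_k$. These zeros are simple, there are no others, and none of the $k+2$ coefficients vanishes. Therefore, for some $c_1>0$,

$$|\varphi(t)|\ge c_1\min\{1,\min_j|t-t_j|\}\max_{\iota\in\mathcal I}e^{t\iota}.$$

The linear map $y\mapsto\sum\alpha_\iota y(\iota)$ on $H_a$ vanishes on $B$ and sends $\chi_a(t,v)$ to $\varphi(t)v$. Since $\|P_{1-a}y\|=\operatorname{dist}(y,B)$ for $y\in H_a$, part (c) follows. ∎

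We call $\{\chi_a(t,v):t\in\mathbb R\}$ the *$a$-track with label $v$*, and we call the points in (b) *junctions*. Letting $t\to t_j$ in (c) shows that every junction $y$ satisfies

$$P_0y=P_1y=0,\qquad \|P_{1-b}X_by\|\ge c_0\|y\|\quad(b=0,1). \tag{5}$$

By (a) and (b), running $X_0$ for time $t_j$ and then $X_1$ for time $t_j$ sends $\chi_0(0,v)$ to $\chi_0(0,M_jv)$.

### A.3 Controls with a small penalty follow the tracks

A *control* is a piecewise constant function $a(t)\in\{0,1\}$. Let $\dot x=X_{a(t)}x$ with $x(0)=x_0=\chi_0(0,v)$ and $\|v\|\ge1$. Define the penalty

$$\mathcal E=\int_0^T\|P_{a(t)}x(t)\|^2dt+\|P_1x(T)\|^2 .$$

**Lemma A.2** *There is a constant $K$, independent of $v$, $T$ and the control, with the following property. If the control has $\nu$ switches and $\mathcal E\|x_0\|\le e^{-K(T+1)}$, then $\|\pi x(T)-Mv\|\le1/20$ for a product $M$ of at most $\nu+1$ matrices $M_j$.*

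*Proof.* Call a time $t$ *$\delta$-bad* if $\|P_{a(t)}x(t)\|>\delta\|x(t)\|$. Call $x$ *$\delta$-close* to a set if its distance from the set is at most $\delta\|x\|$.

**Local claim.** There are $\tau,\delta_0>0$ and $K_1\ge1$ such that the following holds for $\delta\le\delta_0$, on any window of length at most $\tau$. Suppose that $x$ starts $\delta$-close to an $a$-track and that the $\delta$-bad times have measure at most $\delta$. Then $x$ ends $K_1\delta$-close either to this track or to a $(1-a)$-track meeting it at a junction. The second alternative is needed only if mode $1-a$ is used in the window.

To prove the claim, take $\tau\le1$ and rescale so that $\|x\|=1$ at the start of the window. Then $\|x\|$ stays between two positive constants. By Grönwall's inequality, changing the initial point by $O(\delta)$, and the control on a set of measure $O(\delta)$, changes the trajectory by $O(\delta)$.

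If mode $1-a$ is used for total time at most $2\delta$, comparison with the constant control $a$ proves the claim. Otherwise, the first $2\delta$ units of time spent in mode $1-a$ contain a time $t'$ that is not bad. The point $x(t')$ is within $O(\delta)$ of the $a$-track, and $\|P_{1-a}x(t')\|=O(\delta)$. By Lemma A.1(c), for small $\delta_0$ it is within $O(\delta)$ of a junction $y$ on that track.

Let $y(t)$ follow the same control from $y(t')=y$, so that $x(t)-y(t)=O(\delta)$. Let $\tau_b(t)$ be the time spent in mode $b$ during $[t',t]$. Since $P_{1-b}X_{1-b}=0$ and $P_{1-b}y=0$,

$$P_{1-b}\,y(t)=\int_{t'}^t\mathbf 1_{\{a(r)=b\}}P_{1-b}X_b\,y(r)\,dr=\tau_b(t)\big(P_{1-b}X_by+O(\tau)\big).$$

For small $\tau$, (5) gives $\|P_{1-b}x(t)\|\ge c_2\tau_b(t)-O(\delta)$ for both $b$, with a constant $c_2>0$. Hence, for a constant $K_2$, every time with $\min\{\tau_0(t),\tau_1(t)\}\ge K_2\delta$ is bad. This minimum is nondecreasing and 1-Lipschitz, so it never exceeds $(K_2+1)\delta$.

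After $t'$, the control is therefore constant outside a set of measure $O(\delta)$. So $x$ ends within $O(\delta)$ of one of the two tracks through $y$. This proves the claim.

**Iteration.** Let $L=\max_a\|X_a\|$, and define $\delta$ by $\delta^3\|x_0\|^3=e^{2LT-K(T+1)}$. Since $\|x(t)\|\ge e^{-LT}\|x_0\|$, the hypothesis gives

$$\int_0^T\frac{\|P_{a(t)}x(t)\|^2}{\|x(t)\|^2}\,dt+\frac{\|P_1x(T)\|^2}{\|x(T)\|^2}\le\delta^3 .$$

Thus the $\delta$-bad times have measure at most $\delta$. Put $\delta'=K_1^{T/\tau+1}\delta$. As $\|x_0\|$ is bounded below, a large $K$ makes $\delta'$ as small as we wish, uniformly in $T$ and $v$.

Start on the $a(0)$-track with label $v$. Apply the claim on consecutive windows with the parameters $\delta,K_1\delta,K_1^2\delta,\dots$. It follows that $x(T)$ is $\delta'$-close to a track reached by at most $\nu$ changes at junctions.

We also have $\|P_1x(T)\|\le\delta\|x(T)\|$. If the last track is a 0-track, Lemma A.1(c) therefore makes $x(T)$ $O(\delta')$-close to a junction, where we change once more. Each change multiplies the label by some $M_j^{\pm1}$, which is again one of the listed matrices. So $x(T)$ is $O(\delta')$-close to the 1-track with label $Mv$, where $M$ has at most $\nu+1$ factors. Applying $\pi$ gives

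$$\|\pi x(T)-Mv\|=O(\delta'e^{LT}\|x_0\|),$$

which is at most $1/20$ for large $K$. ∎

### A.4 Half-space reachability with two symmetric modes

**Proposition A.3** *There are symmetric algebraic matrices $S_0,S_1$ with integer eigenvalues, an algebraic vector $c$, and vectors $s_w$, given by a fixed polynomial in $v_w$ with algebraic coefficients, such that the solutions of $\dot s=S_{a(t)}s$, $s(0)=s_w$, satisfy:*

*(i) If $c^Ts(T)<0$ for a control with $\nu$ switches, then $\ell(w)\le\nu+1$.*

*(ii) If $\ell(w)<\infty$, there is a control with switching times in $(\ln\beta)\mathbb Z$, equal to 1 after a time $T_0\le2t_k\ell(w)$, such that $c^Ts(T)\le-\frac12e^T$ for all $T\ge T_0$.*

*Proof.* On $\mathbb R^7$ define the quadratic form $q(v)=\|v-v_7v_*\|^2-\frac12v_7^2$, where $v_7$ is the last coordinate. Then $q(v_*)=-\frac12$. If $v$ is within $1/20$ of an integer vector other than $v_*$ whose last coordinate is 1, then

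$$q(v)\ge\Big(1-\frac{1+\sqrt5}{20}\Big)^2-\frac12\Big(\frac{21}{20}\Big)^2>0. \tag{6}$$

Write $q(\pi x)=x^TQx$ with $Q$ symmetric, and let $\hat P_a=P_a/\|P_a\|_F$. For symmetric matrices $Z,Z'$ and a scalar $z$, consider

$$\dot Z=X_aZ+ZX_a,\qquad \dot Z'=X_aZ'+Z'X_a+z\hat P_a,\qquad \dot z=\langle\hat P_a,Z'\rangle. \tag{7}$$

The generator of (7) is symmetric for the Frobenius inner product. Since $X_a\hat P_a=\hat P_aX_a=0$, it has eigenvalues $\pm1$ on the plane spanned by $(0,\hat P_a,0)$ and $(0,0,1)$. Its other eigenvalues are sums of two eigenvalues of $X_a$. All of them are integers.

Start from $s_w=(x_0x_0^T,\ \Theta x_0x_0^T,\ 0)$, where $x_0=\chi_0(0,v_w)$, $\Theta=K_3\|v_w\|^4$, and $K_3$ is a large integer. Then $Z=xx^T$. Every term of the Duhamel series for $(Z',z)$ is positive semidefinite, so $Z'\succeq\Theta xx^T$. Consequently

$$\langle\hat P_1,Z'(T)\rangle+z(T)\ge\frac{\Theta\,\mathcal E}{\max_a\|P_a\|_F}. \tag{8}$$

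Define $S_a$ by adding to the generator of (7) the identity on the $Z$ block, and $1+\omega$ times the identity on the $(Z',z)$ block. Here $\omega\ge2L+K$ is an integer. With $c=(Q,\hat P_1,1)$, and with $Z',z$ still denoting the solution of (7),

$$c^Ts(T)=e^T\Big[q(\pi x(T))+e^{\omega T}\big(\langle\hat P_1,Z'(T)\rangle+z(T)\big)\Big].$$

Suppose that this is negative. Then $q(\pi x(T))<0$, and (8) gives

$$\mathcal E\|x_0\|=O\big(\Theta^{-1}\|x_0\|^3e^{(2L-\omega)T}\big).$$

For large $K_3$ this is at most $e^{-K(T+1)}$. Lemma A.2 and (6) then force $Mv_w=v_*$ for a product $M$ of at most $\nu+1$ factors. This proves (i).

For (ii), apply the factors of a shortest product one at a time, as described after (5), and then remain in mode 1. Along this control $P_{a(t)}x(t)=0$, so $Z'=\Theta xx^T$ and $z=0$. After time $T_0$, the point $x$ lies on the 1-track with label $v_*$. Hence $c^Ts(T)=-\frac12e^T$. ∎

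### A.5 Embedding into a saddle

We now place the signed vector $s$ on top of a nonnegative background, an idea that goes back to Turakainen [14]. Here the background also contributes to the loss. We use the negative eigenvalue to make this contribution nonnegative under every schedule, and constant at batch size $m_{\max}$.

**The signal.** Let $\mu_0=1/m_{\min}$ and $\mu_1=1/m_{\max}$. Adding a positive integer multiple of $I$ to $S_0$ multiplies $s(T)$ by a scalar that is at least one, so it preserves Proposition A.3. We may therefore assume $\mu_0S_1-\mu_1S_0\prec0$. For a large integer $N$, put

$$h=\tfrac{\ln\beta}{N},\quad L_a=e^{hS_a}-I\quad\text{(SGD)},\qquad\qquad h=\tfrac1N,\quad L_a=hS_a\quad\text{(SDE)}.$$

In both cases $L_a=hS_a+O(h^2)$. These matrices are algebraic, because $S_a$ has integer eigenvalues. Write $L_a=D+\mu_aY$, where

$$D=\frac{\mu_0L_1-\mu_1L_0}{\mu_0-\mu_1},\qquad Y=\frac{L_0-L_1}{\mu_0-\mu_1}.$$

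For large $N$ we have $-I\prec D\prec0$. After an algebraic orthogonal change of basis, $D=\operatorname{diag}(\Delta(\lambda_1),\dots,\Delta(\lambda_p))$ with $0<\lambda_j=O(h)$. Consider

$$\partial s=\big(D+\tfrac1{m_t}Y\big)s,\qquad s(0)=s_w. \tag{9}$$

For a schedule with values in $\{m_{\min},m_{\max}\}$, the solution at time $t$ is the solution in Proposition A.3 at time $ht$.

For a general schedule, $D+Y/m_t$ is a convex combination of $L_0$ and $L_1$. For SGD, expanding the product shows that $s(t)$ is a convex combination of solutions for two-valued schedules. For the SDE, $s(t)$ is a limit of such solutions with finitely many switches, by step-function approximation and the Lie–Trotter formula. Hence

$$\ell(w)=\infty\ \Longrightarrow\ c^Ts(t)\ge0\text{ for every schedule and every }t. \tag{10}$$

**The Hessian.** Let $d=2p+1$. We use one coordinate numbered 0, and a pair of coordinates for each $j=1,\dots,p$. Fix a rational $\kappa>0$ with $\kappa|c_j|\le\lambda_j/5$ for all $j$. In the $j$-th coordinate plane, choose an orthonormal basis

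$$\phi_j=(\cos\vartheta_j,\sin\vartheta_j),\qquad\psi_j=(\sin\vartheta_j,-\cos\vartheta_j),$$

with $\cos\vartheta_j,\sin\vartheta_j\in[\frac35,\frac45]$ and $\sin\vartheta_j-\cos\vartheta_j=\kappa c_j/\lambda_j$. Let $\Phi$ have columns $e_0,\phi_1,\dots,\phi_p$, and let $\Psi$ have columns $\psi_1,\dots,\psi_p$. Put

$$r_j=\lambda_j(\cos\vartheta_j+\sin\vartheta_j)\quad(j\ge1),\qquad \lambda_0=r_0=-\sum_{j\ge1}r_j<0 .$$

Thus $r^T\mathbf 1=0$. Let $A$ equal $\lambda_0$ on coordinate 0 and $\lambda_j$ on the $j$-th plane. With $y=\Phi^Tg$ and $s=\Psi^Tg$,

$$2\,\mathbb Ef(\theta_t)=r^Ty(t)+\kappa\,c^Ts(t). \tag{11}$$

**The noise.** Let $\hat D=\operatorname{diag}(\Delta(\lambda_0),\dots,\Delta(\lambda_p))$ and $\xi=2\max_{j,l}|Y_{jl}|+m_{\max}\Delta(\lambda_0)$. Define

$$\Omega=\xi\mathbf 1\mathbf 1^T-m_{\max}\hat D,\qquad C=\Phi\Omega\Phi^T+\Psi Y\Psi^T,\qquad\zeta=\Phi\mathbf 1 .$$

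The matrix $\Omega$ is nonnegative, and $\Omega_{jl}\ge2|Y_{jl}|$ for $j,l\ge1$. Each entry in block $(j,l)$ of $C$ is therefore at least $\frac9{25}\Omega_{jl}-\frac{16}{25}|Y_{jl}|\ge0$. The entries in row and column 0 are nonnegative too. So Lemma 2.1 applies.

The matrices $A$ and $C$ are $O(h)$, so (2) gives $\|A_i\|=O(\sqrt h)$. Fix $N$ so large that $\eta\|A_i\|\le\varepsilon$ for all $i$. The resulting sum is an admissible saddle, and its dimension depends only on $G$ and the choices in A.1–A.4.

**The initial point.** Let $\theta_0(w)$ be the coordinatewise square root of the nonnegative vector

$$g(0)=2\|s_w\|_\infty\Phi\mathbf 1+\Psi s_w .$$

Then $s(0)=s_w$ and $r^Ty(0)=0$. Equation (1) splits into (9) and $\partial y=\hat Dy+(\Omega y+\mathbf 1)/m_t$. Using $r^T\mathbf 1=0$, we obtain

$$\partial(r^Ty)=\Big(1-\frac{m_{\max}}{m_t}\Big)\sum_{j=0}^pr_j\,\Delta(\lambda_j)\,y_j\ \ge\ 0. \tag{12}$$

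The inequality holds because $y=\Phi^Tg\ge0$ and $r_j\Delta(\lambda_j)<0$ for every $j$. Thus $r^Ty$ is always nonnegative, and it is constant while $m_t=m_{\max}$.

### A.6 Proofs of Theorems 4.1–4.3

If $\ell(w)=\infty$, then (10), (11) and (12) show that $\theta_0(w)$ is trapped.

If $\ell(w)<\infty$, use the control of Proposition A.3(ii). For SGD, its switching times correspond to integer steps. For $t\ge t^\circ=T_0/h$ we get

$$2\,\mathbb Ef(\theta_t)\le r^Ty(t^\circ)-\tfrac\kappa2e^{ht}, \tag{13}$$

so $\theta_0(w)$ is escaping.

*Theorem 4.1.* Take $G$ from (G1). The map $w\mapsto\theta_0(w)$ is computable, since it uses algebraic operations and finitely many fixed algebraic constants. By (3), deciding whether $\theta_0(w)$ is trapped would decide the word problem. ∎

*Theorem 4.2.* Suppose that a two-valued schedule with $\nu$ transitions reaches a negative expected loss. By (11) and (12) it reaches $c^Ts<0$, so $\ell(w)\le\nu+1$. A computable bound on $\nu(\theta_0(w))$ would let us decide whether $\ell(w)<\infty$ by testing finitely many products. This contradicts (G1). ∎

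*Theorem 4.3.* Take $G$ from (G2). We have $\|s_w\|\le e^{O(|w|+1)}$. If $w=1$ in $G$, then $t^\circ$ is polynomially bounded in $|w|$, and the linear equation for $y$ gives $r^Ty(t^\circ)\le e^{O(t^\circ+|w|+1)}$. By (13), there is a horizon $T$, depending polynomially on $|w|$ alone, such that $(1-\gamma)T\ge2$ and, whenever $w=1$ in $G$,

$$J^*(\theta_0(w),T)\le(1-\gamma)m_{\max}T+\tfrac\gamma2\big(r^Ty(t^\circ)-\tfrac\kappa2e^{hT}\big)\le-2 .$$

If $w\ne1$ in $G$, the point is trapped, so $J^*(\theta_0(w),T)\ge(1-\gamma)T\ge2$.

By (1), changing $\theta_0(w)$ by $\delta\le1$ changes the cost of every schedule by at most $\delta e^{O(T+|w|)}$. A rational approximation with polynomially many bits therefore changes $J^*$ by at most 1, and it can be computed in polynomial time. This reduces the NP-complete word problem of $G$ to the stated problem. ∎

### A.7 Proof of Proposition 4.4

Let $\tilde\theta=(\theta,1)$ and $\mathcal M_t=\mathbb E[\tilde\theta_t\tilde\theta_t^T]$. The conditional mean and covariance of the update give

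$$\mathcal M_{t+1}=\mathcal P(\mathcal M_t)+\tfrac1{m_t}\mathcal Q(\mathcal M_t),$$

where $\mathcal P$ and $\mathcal Q$ are sums of maps of the form $\mathcal M\mapsto U\mathcal MU^T$. Both preserve positive semidefiniteness. Expanding the recursion and using $A\succeq0$ gives

$$\mathbb Ef(\theta_T)=\sum_{I\subseteq\{0,\dots,T-1\}}c_I\prod_{t\in I}\frac1{m_t},\qquad c_I\ge0 .$$

Each product equals $\exp(-\sum_{t\in I}\ln m_t)$, which is convex and nonincreasing in each variable. Hence $J$ is convex, and rounding up increases it by at most $(1-\gamma)T$. The bound follows because $J^*\ge(1-\gamma)m_{\min}T$. ∎
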